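# Simultaneous tests for all high-dimensional linear hypotheses of mean vectors: a Scheffé constant under unequal covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of a linear hypothesis $\sum_{i=1}^q\beta_i\mu_i=0$ on high-dimensional mean vectors take the coefficients as given. We ask which critical value the random integration test needs if they are chosen after seeing the data. We assume a fourth-moment condition, and that $q^9$ is negligible relative to every sample size and every effective dimension. The covariance matrices are otherwise arbitrary. Let $c_{q,\vartheta}$ be the upper $\vartheta$ quantile of the largest eigenvalue of a $q\times q$ Gaussian orthogonal ensemble, divided by $\sqrt2$. For $q\ge2$ and $\vartheta\le1/2$, we prove that $1.02\,c_{q,\vartheta}$ asymptotically controls the familywise error over all coefficient vectors, while proportional covariances already require $c_{q,\vartheta}$. When $q\to\infty$, the factor $1.02$ can be removed. Proportional covariances are then asymptotically least favourable, and the worst case follows the Tracy–Widom law. The main step is a comparison theorem for Gaussian matrices with an arbitrary positive semidefinite variance profile.

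## 1 Introduction

When the dimension exceeds the sample size, mean vectors are commonly compared through unbiased estimates of squared distances. Chen and Qin [1] developed this approach for two samples, and Jiang et al. [2] obtained a weighted version by random integration. For $q$ populations with means $\mu_i\in\mathbb R^p$ and unequal covariance matrices $\Sigma_i$, Li, Hong, Niu and Bai [3] extended the weighted test to
$$
\mathrm H_\beta:\ \mu_\beta:=\sum_{i=1}^q\beta_i\mu_i=0. \tag{1}
$$
Their motivation is that, once equality of the means has been rejected, one wants to examine relations such as $\mu_2=2\mu_3$. Such relations are usually suggested by the data, but the theory in [3] requires $\beta$ to be fixed in advance. This raises a question. **How large must the critical value be for the test to hold simultaneously for every $\beta$, and how much can unequal covariances increase it?**

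For univariate normal samples with a common variance, the corresponding answer is Scheffé's constant [4]. In high dimension, the extensions of [3] in [5, 6] test one prespecified coefficient matrix. The multiple comparison procedures in [7, 8] treat pairwise comparisons and comparisons with a control. Under a common covariance matrix, eigenvalues of the Gaussian orthogonal ensemble (GOE) are known to arise in high-dimensional MANOVA; see [9]. We know of no result covering the whole family (1) under unequal covariances. In that setting the standard error is the square root of a quartic form in $\beta$, so the largest standardized statistic is not an eigenvalue.

In this paper, we show that the GOE nevertheless governs the worst case. Under the moment and growth conditions of Section 2.2, and at levels up to $1/2$, unequal covariances raise the asymptotic critical value by less than 2%. As $q\to\infty$, they do not raise it even on the Tracy–Widom scale $q^{-1/6}$. The procedure therefore needs only a GOE quantile, with no optimization over $\beta$ and no resampling.

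The closest probabilistic work is van Handel's [10]. He compares a Gaussian quadratic form with a *linear* Gaussian process through a nonlinear change of variables, which gives the correct leading order $\sqrt{2q}$ here. We use his change of variables but compare with the GOE itself. The new covariance inequality is Lemma A.2. The Tracy–Widom bound also needs a separate argument showing that profiles far from rank one have a smaller maximum.

Section 2 presents the procedure, the main theorems and a power analysis. Section 3 discusses what remains open. The proofs are in Appendix A.

## 2 Methodology and main results

### 2.1 Construction of the test procedure

Let $x_{i1},\dots,x_{in_i}$ be the $i$th sample, with sample mean $\bar x_i$ and sample covariance matrix $S_i$. Let $W$ be a deterministic positive definite matrix. This includes the random integration weight $\Omega+\alpha\alpha^\top$ of [3] and the choice $W=I$. The statistic of [3] is
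$$
T_n(\beta)=\sum_{i\ne l}\beta_i\beta_l\,\bar x_i^\top W\bar x_l+\sum_{i}\frac{\beta_i^2}{n_i(n_i-1)}\sum_{j\ne k}x_{ij}^\top Wx_{ik}.
$$
Its null variance is asymptotic to $2Q(\beta)$, where
$$
Q(\beta)=\sum_{i,l}K_{il}\beta_i^2\beta_l^2,\qquad K_{il}=\frac{\operatorname{tr}(W\Sigma_iW\Sigma_l)}{n_in_l}. \tag{2}
$$
We estimate the variance by $\hat\sigma^2(\beta)=2\sum_{i,l}\hat K_{il}\beta_i^2\beta_l^2$. For $i\ne l$, set $\hat K_{il}=\operatorname{tr}(WS_iWS_l)/(n_in_l)$. Let $n_i(n_i-1)\hat K_{ii}$ be the average, over distinct indices, of
$$
\tfrac14\{(x_{ij_1}-x_{ij_2})^\top W(x_{ij_3}-x_{ij_4})\}^2 . \tag{3}
$$

Given a critical value $t$, we reject every $\mathrm H_\beta$ with $T_n(\beta)>t\hat\sigma(\beta)$. The familywise error rate is
$$
\mathrm{FWER}(t)=P\{T_n(\beta)>t\hat\sigma(\beta)\text{ for some }\beta\ne0\text{ with }\mu_\beta=0\}.
$$
Let $T_n^\circ$ denote $T_n$ computed from the centred observations $x_{ij}-\mu_i$. Expanding gives
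$$
T_n(\beta)=T_n^\circ(\beta)+2\mu_\beta^\top W\sum_i\beta_i(\bar x_i-\mu_i)+\mu_\beta^\top W\mu_\beta. \tag{4}
$$
Since $\hat\sigma$ is translation invariant, the error rate is largest when all the means vanish. It is then determined by
$$
M_n=\sup_{\beta\ne0}T_n^\circ(\beta)/\hat\sigma(\beta).
$$

### 2.2 The asymptotic null distribution and its worst case

All parameters, including $q\ge2$, may vary along the asymptotic sequence.

**Assumption A.** We have $x_{ij}=\mu_i+\Gamma_i\xi_{ij}$ with $\Gamma_i\Gamma_i^\top=\Sigma_i\ne0$. The $\xi_{ij}$ are independent, identically distributed within each group, and centred with identity covariance. For a fixed $C_0$ and all symmetric $B$,
$$
\operatorname{Var}(\xi_{ij}^\top B\xi_{ij})\le C_0\operatorname{tr}(B^2).
$$

**Assumption B.** We have $q^9/\min(n_0,d_0)\to0$, where
$$
n_0=\min_i n_i,\qquad d_0=\min_i\frac{\operatorname{tr}^2\{(W\Sigma_i)^2\}}{\operatorname{tr}\{(W\Sigma_i)^4\}} .
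$$

Assumption A holds in the factor model of [3]. For fixed $q$, Assumption B says that each sample size diverges and each group satisfies the usual trace condition. Neither assumption links the covariance matrices or sample sizes of different groups.

Let $\mathcal K_q$ be the set of positive semidefinite $q\times q$ matrices with nonnegative entries and positive diagonal. It contains the matrix in (2). For $K\in\mathcal K_q$, let $G$ be a symmetric matrix with independent entries $G_{il}\sim N(0,(1+\delta_{il})K_{il})$, $l\le i$. Put
$$
X_\beta=\frac{\beta^\top G\beta}{\sqrt{2Q(\beta)}},\qquad M_K=\max_{\beta\ne0}X_\beta .
$$

**Theorem 2.1.** *Under Assumptions A–B, for every $\delta>0$ and uniformly in $t$,*
$$
P(M_K>t+\delta q^{-1/6})-o(1)\le P(M_n>t)\le P(M_K>t-\delta q^{-1/6})+o(1).
$$

Let $Z$ be a GOE matrix, that is, $G$ with all $K_{il}=1$. Write $M_q^0=\lambda_{\max}(Z)/\sqrt2$, and let $c_{q,\vartheta}$ be its upper $\vartheta$ quantile. If the $\Sigma_i$ are proportional, then $K$ has rank one, and rescaling the $\beta_i$ shows that $M_K$ has the law of $M_q^0$.

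The variable $q^{1/6}(\lambda_{\max}(Z)-2\sqrt q)$ converges in law to the continuous Tracy–Widom distribution $F_1$ [11]. Hence
$$
c_{q,\vartheta}=\sqrt{2q}+2^{-1/2}q^{-1/6}\{F_1^{-1}(1-\vartheta)+o(1)\}. \tag{5}
$$
Our main result compares every profile with this case.

**Theorem 2.2.**

*(i) For every $q\ge2$, $K\in\mathcal K_q$ and $0<\vartheta\le1/2$,*
$$
P\big(M_K>\sqrt{1.04}\;c_{q,\vartheta}\big)\le\vartheta .
$$

*(ii) As $q\to\infty$,*
$$
\sup_{K\in\mathcal K_q}\ \sup_{t\in\mathbb R}\ \{P(M_K>t)-P(M_q^0>t)\}\to0 .
$$

*(iii) If every row of $K\in\mathcal K_q$ is proportional to one of two fixed vectors, in particular if $q=2$, then $P(M_K>t)\le P(M_q^0>t)$ for all $t$.*

**Corollary 2.3.** *Suppose Assumptions A–B hold, and fix $0<\vartheta\le1/2$.*

*(i) For arbitrary means, $\limsup\mathrm{FWER}(1.02\,c_{q,\vartheta})\le\vartheta$.*

*(ii) If $q\to\infty$, or if each $\Sigma_i$ is proportional to one of two matrices, then $\limsup\mathrm{FWER}(c_{q,\vartheta})\le\vartheta$.*

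*(iii) If all the $\Sigma_i$ are proportional and all the means vanish, then $\sup_t|\mathrm{FWER}(t)-P(M_q^0>t)|\to0$.*

By part (iii), the critical value in part (i) is within 2% of the best possible. For growing $q$, neither term of (5) can be lowered. The unrejected $\beta$ form an asymptotic confidence set containing all true linear relations at once.

For example, $\sqrt2M_2^0$ is the sum of independent $N(0,1)$ and $\chi_2$ variables, which gives $c_{2,0.05}\approx2.30$. Replacing $1.645$ by this value allows all hypotheses $\mu_1=\lambda\mu_2$, $\lambda\in\mathbb R$, to be tested together.

### 2.3 The power analysis

Define the standardized signal $\Delta_\beta=\mu_\beta^\top W\mu_\beta/\sqrt{2Q(\beta)}$.

**Proposition 2.4.** *Suppose Assumptions A–B hold and $q\to\infty$. Use the critical value $c_{q,\vartheta}$ with $\vartheta$ fixed, and let $\beta\ne0$ be a deterministic sequence. The probability of rejecting $\mathrm H_\beta$ tends to one if $\liminf\Delta_\beta/\sqrt{2q}>1$, and to zero if $\limsup\Delta_\beta/\sqrt{2q}<1$.*

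For comparison, Scheffé's classical argument applied to the $q(q+1)/2$ entries of $G$ gives a critical value asymptotic to $q/\sqrt2$. It would require a signal about $\sqrt q/2$ times larger.

## 3 Conclusions and discussions

Under Assumptions A–B, a GOE quantile calibrates the random integration test for data-dependent coefficients. At levels up to $1/2$, the allowance needed for unequal covariances is below 2%, and none is needed as $q\to\infty$.

We have not proved that the factor $\sqrt{1.04}$ can be replaced by $1$ for fixed $q\ge3$, although we conjecture that it can. Remark A.3 shows that the pointwise covariance inequality our proof would need is false. The exponent $9$ in Assumption B has not been optimized, and we have not studied finite-sample accuracy by simulation. Our critical values remain valid for a subspace of coefficients, such as the contrasts, but we do not claim that they are sharp there.

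## Appendix A. Proofs of main results

The symbols $g_0$, $g$ and $h$ denote a standard Gaussian scalar and standard Gaussian vectors, independent of each other and of all other variables. We use the following facts about centred separable Gaussian processes $X,Y$ with finite suprema.

- **Slepian's inequality** [12]. If the variances agree and the covariances of $X$ are at least those of $Y$, then $\sup X$ is stochastically smaller than $\sup Y$.
- **The Sudakov–Fernique inequality with shifts** [13]. If $E(X_s-X_t)^2\le E(Y_s-Y_t)^2$ on a countable index set, then $E\sup(X+\Psi)\le E\sup(Y+\Psi)$ for every deterministic $\Psi$. Here only the shifted suprema need be finite.
- **Concentration** [12]. If the variances are at most one, then $P(\sup X>E\sup X+u)\le e^{-u^2/2}$ for $u>0$.
- **Ehrhard's inequality** [14]. If $F$ is the distribution function of a convex function of a Gaussian vector, then $\Phi^{-1}\circ F$ is concave.

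### A.1 Two covariance inequalities

Write $K_{il}=\langle v_i,v_l\rangle$ for Euclidean vectors $v_i$. Following [10], define
$$
A(\beta)=\sum_i\beta_i^2v_i,\qquad \phi_i(\beta)=\beta_i\sqrt{\langle v_i,A(\beta)\rangle}.
$$
Then $Q=\|A\|^2=\|\phi\|^2$. For a pair $\beta,\gamma$, put
$$
a=A(\beta),\quad b=A(\gamma),\quad m=\frac{a+b}2,\quad d=\frac{a-b}2,\quad a_i=\langle v_i,a\rangle,\quad b_i=\langle v_i,b\rangle,
$$
$$
z_\pm=\sum_i(\beta_i\gamma_i)_\pm v_i,\qquad z=z_+-z_-,\qquad \rho=\|z\|^2,\qquad r=\phi(\beta)^\top\phi(\gamma).
$$
The covariance of $\beta^\top G\beta$ and $\gamma^\top G\gamma$ is $2\rho$. The corresponding covariance for $\phi^\top Z\phi$ is $2r^2$. Since $K_{il}\ge0$, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$
\langle v_i,z_++z_-\rangle\le\sqrt{a_ib_i}\le\langle v_i,m\rangle. \tag{6}
$$

The first lemma is a version of [10, Lemma 4.6]. We include a short proof.

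**Lemma A.1.** *For all $\beta,\gamma$,*
$$
E(\beta^\top G\beta-\gamma^\top G\gamma)^2+\|a-b\|^2\le4\|\phi(\beta)-\phi(\gamma)\|^2 .
$$

*Proof.* By (6), $r\le\langle z_+,m\rangle-\langle z_-,z_++z_-\rangle$. Therefore
$$
2r\le\|z_+\|^2+\|m\|^2-2\langle z_+,z_-\rangle\le\rho+\|m\|^2.
$$
The left side of the lemma equals $2\|a\|^2+2\|b\|^2-4\rho+\|a-b\|^2$. It is thus at most $4\|a\|^2+4\|b\|^2-8r$, which is the right side. ∎

**Lemma A.2.** *If $Q(\beta)=Q(\gamma)=1$, then:*

*(a) $\rho\ge r^2$ whenever $|r|\ge1/3$;*

*(b) $r^2-\rho\le|r|\,\|d\|^2$;*

*(c) $r^2-\rho\le(1-r^2)/25$.*

*Proof.* Replacing $\gamma$ by $-\gamma$ if necessary, assume $r\ge0$. All sums in this proof run over the indices with $\beta_i\gamma_i<0$. For these indices $a_ib_i>0$, and we set
$$
w_i=\frac{v_i}{\sqrt{a_ib_i}},\qquad \pi_i=|\beta_i\gamma_i|\sqrt{a_ib_i},\qquad \theta_i=\langle w_i,z_-\rangle,\qquad \nu_i=\langle w_i,m\rangle .
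$$
Then $z_-=\sum\pi_iw_i$. From the definitions and (6),
$$
0<\theta_i\le1\le\nu_i,\qquad \langle w_i,d\rangle^2=\nu_i^2-1,\qquad \langle w_i,z\rangle\le1-2\theta_i .
$$

We use Selberg's form of Bessel's inequality: for every vector $u$,
$$
\sum\pi_i\langle w_i,u\rangle^2/\theta_i\le\|u\|^2. \tag{7}
$$
To verify it, note that $\langle w_i,w_l\rangle\ge0$ and $2f_if_l\le f_i^2+f_l^2$ imply $\|\sum f_i\pi_iw_i\|^2\le\sum f_i^2\pi_i\theta_i$. Now expand $\|u-\sum f_i\pi_iw_i\|^2\ge0$ with $f_i=\langle w_i,u\rangle/\theta_i$.

By (6), $\langle z,m\rangle\ge r-\sum\pi_i(\nu_i-1)$. Since $\|m\|^2+\|d\|^2=1$, expanding $\|z-rm\|^2$ gives
$$
r^2-\rho\le2r\sum\pi_i(\nu_i-1)-r^2\|d\|^2-\|z-rm\|^2. \tag{8}
$$
We have $2(\nu_i-1)\le(\nu_i^2-1)/\theta_i$. Thus (8) and (7) with $u=d$ prove (b).

Next apply (7) to both $d$ and $z-rm$. This turns (8) into
$$
r^2-\rho\le\sum\pi_i\frac{E_i}{\theta_i},\qquad E_i=r(\nu_i-1)\{2\theta_i-r(\nu_i+1)\}-(r\nu_i+2\theta_i-1)_+^2 .
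$$
Fix $i$, and write $y=r(\nu_i-1)\ge0$ and $k=2\theta_i-r(\nu_i+1)$. If $k\le0$, then $E_i\le0$. Otherwise put $s=2y+k>0$ and $\ell=1-3r$. Then
$$
E_i=yk-(s-\ell)_+^2\le\frac{s^2}8-(s-\ell)_+^2,\qquad \theta_i=r+\frac{y+k}2\ge r+\frac s4 .
$$
If $r\ge1/3$, then $\ell\le0$ and $E_i\le0$. This proves (a).

Suppose $r<1/3$. For $s\ge\ell$ we have $s^2/8-(s-\ell)^2\le\ell^2/7$. For $s\le\ell$ we use that $s^2/(r+s/4)$ increases in $s$. In both cases
$$
\frac{E_i}{\theta_i}\le\frac{\ell^2/7}{r+\ell/4}=\frac{4\ell^2}{7(1+r)}.
$$
Cauchy–Schwarz applied to the absolute values of $\phi(\beta)$ and $\phi(\gamma)$ gives $r+2\sum\pi_i\le1$. Therefore
$$
r^2-\rho\le\frac27\Big(\frac{1-3r}{1+r}\Big)^2(1-r^2).
$$
For $0.19\le r<1/3$, the coefficient of $1-r^2$ is below $0.038$. For $r\le0.19$, we have directly $r^2-\rho\le r^2\le(1-r^2)/25$. This proves (c). ∎

**Remark A.3.** The inequality $\rho\ge r^2$ can fail. Take $v_1=(1,0)$, $v_2=(0,1)$, $v_3=(1,1)$, $\beta=(2,1,1)$ and $\gamma=(1/2,1,-1)$. Then $\rho=0$, while $r=(9-\sqrt{91})/2\ne0$. Normalizing $\beta$ and $\gamma$ does not change this conclusion.

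### A.2 Proof of Theorem 2.2(i) and (iii)

Index the processes by $\{Q=1\}$. Lemma A.2(c) says that $\rho+1/25\ge1.04\,r^2$, with equality when $\beta=\gamma$. Apply Slepian's inequality to $X_\beta+g_0/5$ and $\sqrt{1.04/2}\,\phi(\beta)^\top Z\phi(\beta)$. At $t=\sqrt{1.04}\,c_{q,\vartheta}$, it gives
$$
P(M_K+g_0/5\le t)\ge1-\vartheta\ge1/2.
$$

We remove $g_0$ by Ehrhard's inequality, as in Fogarty [15]. The distribution function $F$ of $M_K$ takes values in $(0,1)$, because all multiples of $I$ lie in the support of $G$. Put $u=\Phi^{-1}(F(t))$. By concavity, there is $u'$ such that $F(t+s)\le\Phi(u+u's)$ for all $s$. Hence
$$
1-\vartheta\le EF(t-g_0/5)\le\Phi\Big(u\big/\sqrt{1+u'^2/25}\Big).
$$
This forces $u\ge0$, and then $F(t)=\Phi(u)\ge1-\vartheta$. Part (i) follows.

For (iii), relabel so that every $v_i$ is a positive multiple of $v_1$ or $v_2$. We show that $\rho\ge r^2$. By continuity we may assume that $\beta$ and $\gamma$ have no zero coordinate. The vector
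$$
u=\frac{\sqrt{b_1b_2}\,a+\sqrt{a_1a_2}\,b}{\sqrt{a_1b_2}+\sqrt{a_2b_1}}
$$
satisfies $\langle v_i,u\rangle=\sqrt{a_ib_i}$ for $i=1,2$, and hence for all $i$. It is a nonnegative combination of the $v_i$, so (6) gives $\|u\|^2\le\langle u,m\rangle\le\|u\|$. Thus $r^2=\langle z,u\rangle^2\le\rho$, and Slepian's inequality applies. ∎

### A.3 Proof of Theorem 2.2(ii)

We first show that a weak linear term does not raise the GOE maximum on the Tracy–Widom scale. This is the weak-field regime of the spherical model studied in [16]. We prove the version needed here.

**Lemma A.4.** *Let $\eta=2q^{-1/5}$ and $s=\sqrt{1-\eta^2}$. As $q\to\infty$,*
$$
Y:=\max_{\|x\|=1}\{s\,x^\top Zx+2\eta\,g^\top x\}\le\lambda_{\max}(Z)+o_P(q^{-1/6}).
$$

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $Z$. Put $\epsilon=1/100$, $u=\lambda_1+q^{-1/6-\epsilon}$ and $R=(uI-Z)^{-1}$. Completing the square gives
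$$
Y\le su+\eta^2s^{-1}g^\top Rg .
$$

Let $\varrho$ be the semicircle density on $[-2,2]$, and define $e_k$ by $\int_{e_k}^2\varrho=k/q$. Then $2-e_k\ge(k/q)^{2/3}$, $2-e_1=O(q^{-2/3})$, and
$$
\frac1q\sum_k\frac1{2-e_k}\le\int\frac{\varrho(x)}{2-x}\,dx=1.
$$
By eigenvalue rigidity [17, Theorem 2.2], $\max_k|\lambda_k/\sqrt q-e_k|\le q^{\epsilon-2/3}$ with probability tending to one. On this event, for large $q$ and $k>q^{3\epsilon}$,
$$
u-\lambda_k\ge\sqrt q\,(2-e_k)(1-3q^\epsilon k^{-2/3}).
$$
For the remaining $k$, use $u-\lambda_k\ge q^{-1/6-\epsilon}$. Summing yields
$$
\operatorname{tr}R\le\sqrt q+O(q^{1/6+4\epsilon}),\qquad \operatorname{tr}(R^2)=O(q^{1/3+5\epsilon}).
$$
Conditional on $Z$, Chebyshev's inequality gives $g^\top Rg\le\sqrt q+O_P(q^{1/6+4\epsilon})$.

Finally, $u=2\sqrt q+O_P(1)$ and $s=1-\eta^2/2+O(\eta^4)$. The two terms of order $\eta^2\sqrt q$ cancel, leaving
$$
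Y\le u+O_P\big(\eta^4\sqrt q+\eta^2q^{1/6+4\epsilon}\big)=\lambda_1+o_P(q^{-1/6}).\qquad∎
$$

Since $F_1$ is continuous and tail probabilities are monotone, part (ii) follows if, for every sequence $K\in\mathcal K_q$ and every fixed $y$,
$$
\limsup_{q\to\infty}P\big(M_K>\sqrt{2q}+2^{-1/2}q^{-1/6}y\big)\le1-F_1(y). \tag{9}
$$

**Step 1: normalization.** We use Sinkhorn scaling. The function $\frac12u^\top Ku-\sum_i\log u_i$ attains its minimum on $(0,\infty)^q$, and at a minimizer $u_i(Ku)_i=1$. Replacing $K_{il}$ by $u_iK_{il}u_l$ only rescales the $\beta_i$, so it preserves the law of $M_K$.

We may therefore assume that $K$ is doubly stochastic. In particular, $\|K\|\le1$ and $K_{ii}\le1$. Put
$$
\tau=\operatorname{tr}K,\qquad A_0=\sum_iv_i,\qquad D_i=\langle v_i,A(\beta)\rangle,\qquad U=\sum_i(g_i^2-1)v_i .
$$
Then $D_i-1=\langle v_i,A-A_0\rangle$ and $E\|U\|^2=2\tau$. Summing the identity
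$$
(\phi_i-g_i)^2-(\beta_i^2-g_i^2)(D_i-1)=(\beta_i-g_i\sqrt{D_i})^2
$$
gives $\langle A-A_0-U,A-A_0\rangle\le\|\phi-g\|^2$. Hence, for all $\beta$ and $g$,
$$
\sum_i(D_i-1)^2\le\|A-A_0\|^2\le\|U\|^2+2\|\phi-g\|^2. \tag{10}
$$
By passing to subsequences, it suffices to treat the following two cases.

**Step 2: the case $\tau\le q^{3/5}$.** Split $\{Q=q\}$ into the set $B_1$ on which $\|A-A_0\|^2\le4q^{3/5}$ and its complement $B_2$. On $B_2$, (10) gives
$$
2g^\top\phi=q+\|g\|^2-\|\phi-g\|^2\le q+\|g\|^2+\tfrac12\|U\|^2-2q^{3/5}.
$$
By Lemma A.1 and the Sudakov–Fernique inequality, $E\sup_{B_2}X_\beta\le\sqrt{2q}-q^{1/10}/\sqrt2$. Concentration then gives $P(\sup_{B_2}X_\beta>\sqrt{2q}-1)\to0$.

Take two points of $B_1$ and rescale them to $Q=1$. They satisfy $\|d\|^2\le4q^{-2/5}=\eta^2$. By Lemma A.2(a) and (b),
$$
r^2-\rho\le\tfrac13\eta^2\,1\{|r|<1/3\}\le\eta^2(1-r)^2.
$$
Equivalently, $\rho+\eta^2\ge(1-\eta^2)r^2+2\eta^2r$, with equality when the points coincide. By Slepian's inequality, $\sup_{B_1}X_\beta+\eta g_0$ is stochastically smaller than $Y/\sqrt2$. Since $\eta=o(q^{-1/6})$, Lemma A.4 proves (9).

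**Step 3: the case $\tau>q^{3/5}$.** We use the term $\|a-b\|^2$ in Lemma A.1 to show that $M_K$ lies well below $\sqrt{2q}$. Define
$$
I(\beta)=\{i:|\phi_i|\ge\tfrac12,\ D_i\le5\},\qquad \tau(\beta)=\sum_{i\in I(\beta)}K_{ii}.
$$
An index with $|g_i|\ge1$ belongs to $I(\beta)$ unless $|\phi_i-g_i|>1/2$ or $D_i-1>4$. Using $K_{ii}\le1$ and (10), we obtain
$$
\tau(\beta)\ge\zeta-5\|\phi-g\|^2,\qquad \zeta=\sum_iK_{ii}1\{|g_i|\ge1\}-\frac{\|U\|^2}{16}. \tag{11}
$$
Here $E\zeta\ge(0.31-0.125)\tau\ge\tau/6$.

The matrix Gaussian series bound [18, Theorem 4.1.1] gives
$$
E\|G\|\le\{2\|EG^2\|\log(2q)\}^{1/2}\le2\sqrt{\log(2q)}.
$$
Set $L=240\sqrt{\log(2q)}+51$ and $\epsilon=1/(96L)$. By Markov's inequality, the event $\mathcal E=\{5\|G\|+51\le L\}$ has probability at least $23/24$.

Let $H(\beta)=\beta^\top G\beta-Q(\beta)$. Its maximum over $\mathbb R^q$ is $H^*=(M_K)_+^2/2$. Define
$$
J=\sup_\beta\{H(\beta)+\langle h,A(\beta)\rangle-\epsilon\tau(\beta)\}.
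$$
Since $\tau(\beta)$ takes finitely many values, the supremum may be taken over a countable set that is dense in each of its level sets. Lemma A.1, the Sudakov–Fernique inequality and (11) give
$$
EJ\le E\sup_\beta\{\|g\|^2-\|\phi-g\|^2-\epsilon\tau(\beta)\}\le q-\epsilon\tau/6. \tag{12}
$$

For a lower bound, condition on $G$ and let $\beta$ maximize $H$. Stationarity gives $(G\beta)_i=2D_i\beta_i$. Consequently, for every vector $e$,
$$
H(\beta+e)-H^*=e^\top Ge-2\sum_iD_ie_i^2-\|A(\beta+e)-A(\beta)\|^2. \tag{13}
$$
Put $\omega_i=\langle h,v_i\rangle_+$ for $i\in I(\beta)$, and $\omega_i=0$ otherwise. Then $E_h\|\omega\|^2=\tau(\beta)/2$. Choose $e$, preserving the signs of the coordinates, so that
$$
(\beta_i+e_i)^2=\beta_i^2+\omega_i/(2L).
$$
On $I(\beta)$ we have $\beta_i^2\ge1/20$, so $e_i^2\le5\omega_i^2/(2L)^2$. On $\mathcal E$, the right side of (13) is therefore at least
$$
-(5\|G\|+51)\frac{\|\omega\|^2}{(2L)^2}\ge-\frac{\|\omega\|^2}{4L}.
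$$
Meanwhile $\langle h,A\rangle$ increases by exactly $\|\omega\|^2/(2L)$. Evaluating at $\beta$ and at $\beta+e$, respectively, we get
$$
E_hJ\ge H^*-\epsilon\tau(\beta)\quad\text{always},\qquad E_hJ\ge H^*+\frac{\tau(\beta)}{8L}-\epsilon\tau\quad\text{on }\mathcal E.
$$
On $\mathcal E$, use the first bound if $\tau(\beta)\le\tau/12$ and the second otherwise. In both cases $E_hJ\ge H^*-\epsilon\tau/12$. Off $\mathcal E$, the first bound gives $E_hJ\ge H^*-\epsilon\tau$. Thus $EJ\ge EH^*-\epsilon\tau/8$, and (12) yields
$$
E(M_K)_+^2\le2q-\epsilon\tau/12 .
$$
It follows that $EM_K\le\sqrt{2q}-c\,q^{1/10}/\sqrt{\log q}$ for an absolute constant $c>0$. By concentration, the probability in (9) tends to zero. ∎

### A.4 Proof of Theorem 2.1

Below, $C$ depends only on $C_0$. Put $y_{ij}=W^{1/2}(x_{ij}-\mu_i)$ and $V_i=\operatorname{Cov}(\bar y_i)$, so that $K_{il}=\operatorname{tr}(V_iV_l)$. Rescaling a group leaves $M_n$ and the law of $M_K$ unchanged, so we may assume $K_{ii}=1$. Then $Q(\beta)\ge\|\beta\|^4/q$, and Hölder's inequality for traces gives
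$$
\operatorname{tr}(V_iV_lV_iV_k)\le1/d_0. \tag{14}
$$
If $y$ is one of the $y_{ij}$ and has covariance $\Sigma$, Assumption A implies, for deterministic symmetric $B$ and deterministic $s$,
$$
\operatorname{Var}(y^\top By)\le C\operatorname{tr}\{(B\Sigma)^2\},\qquad E(y^\top s)^4\le C(s^\top\Sigma s)^2. \tag{15}
$$

**Step 1: smoothing.** Write $T_n^\circ(\beta)=\beta^\top\hat G\beta$ with $\hat G$ symmetric, and define
$$
\mathcal M(B)=\max_{\beta\ne0}\frac{\beta^\top B\beta}{\sqrt{2Q(\beta)}}.
$$
This function is sublinear, and $\mathcal M(B)\le\sqrt q\,\|B\|$. Let $N=G'+q^{-1/2}Z$, where $G'$ is a copy of $G$, and $G'$ and $Z$ are independent of each other and of everything else. Theorem 2.2(i) and $\|Z\|=O_P(\sqrt q)$ give $\max\{\mathcal M(N),\mathcal M(-N)\}=O_P(\sqrt q)$.

Set $\epsilon=\delta_nq^{-2/3}$, where $\delta_n\to0$ will be chosen below. Then
$$
\sup_B|\mathcal M(B+\epsilon N)-\mathcal M(B)|=o_P(q^{-1/6}). \tag{16}
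$$
Let $f(B)=P\{\mathcal M(B+\epsilon N)>t\}$. We use as coordinates the entries $B_{il}$, $l\le i$, divided by the standard deviation of $N_{il}$. This standard deviation is at least $\max(K_{il},1/q)^{1/2}$.

In these coordinates, $f$ is an indicator convolved with $N(0,\epsilon^2I)$. Differentiating the Gaussian density shows that $\|\nabla^2f\|_F\le C\epsilon^{-2}$ and that third derivatives along unit vectors are bounded by $C\epsilon^{-3}$, uniformly in $t$.

**Step 2: Lindeberg replacement.** Reveal the observations in lexicographic order. Then $\hat G$ is a sum of martingale differences. The difference for $y_{ij}$ has entries $n_i^{-1}y_{ij}^\top s_l$ in positions $(i,l)$, $l\le i$, where
$$
s_l=\bar y_l\quad(l<i),\qquad s_i=\frac2{n_i-1}\sum_{j'<j}y_{ij'} .
$$
Its conditional covariance matrix is $n_i^{-1}(s_l^\top V_is_k)_{l,k\le i}$.

We replace this difference by an independent centred Gaussian vector with independent entries. Their variances are $K_{il}/n_i$ for $l<i$ and $4(j-1)/\{n_i(n_i-1)\}$ for $l=i$. The sum of all these Gaussian vectors has the law of $G$.

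The $s_l$ are independent and centred. Expanding the quadratic forms and using (15) gives
$$
\operatorname{Var}(s_l^\top V_is_k)\le C\operatorname{tr}(V_iV_lV_iV_k),
$$
including the case $l=k$. The expected conditional covariance matches the Gaussian covariance except at $l=k=i$, where the difference is $O(n_i^{-2})$. By (14), in the standardized coordinates the expected Frobenius norm of the covariance discrepancy is at most
$$
Cq^2n_i^{-1}(d_0^{-1/2}+n_0^{-1}).
$$

Since $\operatorname{tr}\{(V_iV_l)^2\}\le K_{il}^2$, (15) also gives $E(n_i^{-1}y_{ij}^\top s_l)^4\le CK_{il}^2/n_i^2$. Hence the norm of each standardized difference, and of its Gaussian replacement, has third moment at most $C(q/n_i)^{3/2}$.

Replace the differences from last to first and use Taylor's formula. The first-order terms have conditional mean zero, so
$$
\begin{aligned}
|Ef(\hat G)-Ef(G)|&\le C\epsilon^{-2}q^3(d_0^{-1/2}+n_0^{-1})+C\epsilon^{-3}q^{5/2}n_0^{-1/2}\\
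&\le C\delta_n^{-3}\{q^9/\min(n_0,d_0)\}^{1/2}.
\end{aligned}
$$
This tends to zero if $\delta_n\to0$ slowly enough. Together with (16), it proves the theorem with $\mathcal M(\hat G)$ in place of $M_n$. Since also $\mathcal M(\hat G)\ge\hat G_{11}/\sqrt2=O_P(1)$, we have $|\mathcal M(\hat G)|=O_P(\sqrt q)$.

**Step 3: estimation of the variance.** For $i\ne l$, $\operatorname{tr}(WS_iWS_l)$ is the average of the kernel (3) with its second difference taken from group $l$. By (15), each kernel has second moment at most $C$ times its squared mean. Only a fraction $O(1/n_0)$ of the pairs of kernel terms share an observation. Therefore
$$
E(\hat K_{il}-K_{il})^2\le CK_{il}^2/n_0\qquad\text{for all }i,l.
$$
The weights $\beta_i^2\beta_l^2$ are nonnegative, so a union bound gives
$$
\sup_{\beta\ne0}\Big|\frac{\hat\sigma^2(\beta)}{2Q(\beta)}-1\Big|=O_P(q/\sqrt{n_0})=o_P(q^{-2/3}).
$$
In particular, $\hat\sigma(\beta)>0$ for all $\beta\ne0$ with probability tending to one. Moreover $M_n-\mathcal M(\hat G)=o_P(q^{-1/6})$, which completes the proof. ∎

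### A.5 Proofs of Corollary 2.3 and Proposition 2.4

By (4), $\mathrm{FWER}(t)\le P(M_n>t)+o(1)$ uniformly in $t$, with equality up to $o(1)$ when all the means vanish. We have $1.02>\sqrt{1.04}$ and $c_{q,\vartheta}\ge c_{2,1/2}>0$. Theorems 2.1 and 2.2(i) therefore give part (i) of the corollary.

Each $M_q^0$ has a continuous law, and so does its rescaled limit. Hence
$$
\lim_{\delta\downarrow0}\ \sup_{q,t}P(|M_q^0-t|\le\delta q^{-1/6})=0.
$$
Part (ii) now follows from Theorem 2.1 and Theorem 2.2(ii) or (iii). Part (iii) follows from Theorem 2.1, because $M_K$ then has the law of $M_q^0$.

For the proposition, $T_n^\circ(\beta)$ is centred with variance $O(Q(\beta))$. Since $\|\sum_i\beta_i^2V_i\|\le\sqrt{Q(\beta)}$, the linear term in (4) has variance at most $4\mu_\beta^\top W\mu_\beta\sqrt{Q(\beta)}$. Thus
$$
T_n(\beta)/\hat\sigma(\beta)=\Delta_\beta\{1+o_P(1)\}+O_P\big(\sqrt{1+\Delta_\beta}\big).
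$$
The result follows from $c_{q,\vartheta}\sim\sqrt{2q}$. ∎
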